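# The Price of Rank-monotonicity in Reductions from Ordinal Ranking to Binary Classification

Claude

*Autonomous unpublished manuscript*

**Keywords:** ordinal ranking, reduction, rank-monotonicity, sample complexity

## Abstract

Ordinal ranking with $K$ ranks is commonly reduced to the binary questions "is the rank greater than $k$?" When the questions are learned separately, their answers can contradict each other. We prove lower bounds on this effect that hold for every choice of binary learning algorithms, together with matching upper bounds. In a proportional-odds problem with $D$ features and $N$ examples, the least expected number of contradictions per test input is $\Theta(\sqrt{KD/N})$ among accurate, separately trained classifiers, for $D+K\ln(NK)\lesssim N\lesssim KD$. Lowering this number to one takes $\Theta(KD)$ examples, whereas $O(D)$ examples suffice for classifiers that share information. Lowering it to zero, with vanishing regret, takes $e^{(1/2+o(1))D}$ examples for every fixed $K\ge3$. The same exponential threshold governs all ordinal algorithms whose predictions commute with merging adjacent ranks. For noiseless data, we characterize the optimal rate of such algorithms on every model. They can learn every model of finite VC dimension, but for linear rankers they need $(1/\epsilon)^{\Theta(D)}$ examples.

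## 1 Introduction

Ordinal ranking is the task of predicting a label on a finite ordered scale, such as the stage of a disease or the age of a person. A standard approach learns, for each $k$, whether the rank exceeds $k$, and then counts the positive answers. The answers ought to be a run of "yes" followed by a run of "no." Lin and Li (2012) call a classifier with this property *rank-monotonic*, and their cost and regret bounds for non-convex costs assume it. Classifiers trained one question at a time, as in Frank and Hall (2001), can violate it. They may declare a person older than 41 but not older than 40.

The usual remedies let the questions exchange information, through shared parameters, joint constraints or a final sorting step. It is not obvious that any exchange is needed. Neighboring questions have almost the same training labels, so a sufficiently stable binary learner might answer them consistently on its own. Nearest-neighbor voting always does. One could hope for a binary learner that combines this property with the sample efficiency of a linear classifier.

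In this paper, we show that no such learner exists, and we determine the trade-off. The lower bounds allow unlimited computation, a different algorithm for each question, shared randomness, and full knowledge of the input distribution. Table 1 summarizes the results.

*Table 1: examples needed for accurate ranking in the proportional-odds problem (the exact conditions are in Section 4)*

| training | expected contradictions per test input | examples | result |
|---|---|---|---|
| joint | zero | $O(D)$ | Theorem 2 |
| separate | unrestricted | $O(D)$ | Theorem 2 |
| separate | at most one | $\Theta(KD)$ | Corollary 1 |
| separate | zero | $e^{(1/2+o(1))D}$ | Theorem 3 |

The results also apply beyond reductions. A classical requirement on ordinal models is that their conclusions should survive the merging of adjacent categories (McCullagh, 1980). Any *algorithm* that meets this requirement exactly is a separate, rank-monotonic reduction. It therefore suffers the curse of dimensionality, even when the target is linear.

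Section 2 gives the setup, and Section 3 discusses earlier work. Section 4 proves the bounds for separate training. Section 5 applies them to invariant algorithms and treats general models. Section 6 concludes.

## 2 Ordinal Ranking Setup

The ranks are $1,\dots,K$ with $K\ge3$, and the training set is $(\mathbf x_n,y_n)_{n=1}^N$. Let $[\![\cdot]\!]$ be the indicator of a condition. The labels for question $k$ form the vector $Y^{(k)}\in\{0,1\}^N$, where $Y_n^{(k)}=[\![y_n>k]\!]$. Answers $g(\mathbf x,k)\in\{0,1\}$ define the ranker
$$r_g(\mathbf x)=1+\sum_{k=1}^{K-1}g(\mathbf x,k).$$

**Definition 1.** *A* separate scheme *consists of measurable functions $A_1,\dots,A_{K-1}$ and a random seed $\omega$, independent of the target and the data. Its answers are*
$$g(\mathbf x,k)=A_k\big(\mathbf x;\ \mathbf x_1,\dots,\mathbf x_N;\ Y^{(k)};\ \omega\big).$$

The only restriction is that $A_k$ does not see the labels of the other questions.

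**The proportional-odds problem.** Let $D\ge4$, $\Delta=2/K$ and $\theta_k=-1+k\Delta$, and put $\operatorname{rk}(t)=1+\sum_{k=1}^{K-1}[\![t>\theta_k]\!]$. A target $\mathbf w$ is drawn uniformly from the unit sphere of $\mathbb R^D$. The training examples and the test example $(\mathbf x,y)$ are then drawn independently by
$$\mathbf x\sim\mathcal N(0,\mathbf I_D),\qquad y=\operatorname{rk}(\langle\mathbf w,\mathbf x\rangle+Z).$$
The independent noise $Z$ has the logistic distribution function $\sigma(t)=1/(1+e^{-t})$. The learner knows the whole model except $\mathbf w$. We measure the normalized absolute cost and the *inconsistency*,
$$E(r)=\frac1K\,\mathbb E|r(\mathbf x)-y|,\qquad I(g)=\mathbb E\sum_{k=1}^{K-2}[\![g(\mathbf x,k)<g(\mathbf x,k+1)]\!],$$
with expectations over all the randomness. A lower bound on these averages also holds for the worst $\mathbf w$.

Let $u=\langle\mathbf w,\mathbf x\rangle$, which is standard normal. Let $r_*(\mathbf x)=\operatorname{rk}(u)$ and $E_*=E(r_*)$. The absolute cost is the sum of the errors on the $K-1$ questions, and $\Pr[y>k\mid u]=\sigma(u-\theta_k)$. Hence
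$$E(r)-E_*=\frac1K\sum_{k=1}^{K-1}\mathbb E\left[\tanh\frac{|u-\theta_k|}{2}\cdot\Big|[\![r(\mathbf x)>k]\!]-[\![u>\theta_k]\!]\Big|\right].\tag{1}$$
So $r_*$ is optimal, and we call $E(r)-E_*$ the *regret* of $r$.

The best constant ranker is $\operatorname{rk}(0)$. Let $E_0$ be its cost, and call $E_0-E(r)$ the *edge* of $r$. A constant answers each question wrongly on $\{u>2\}$ or on $\{u<-2\}$. By (1),
$$E_0-E_*\ge\tfrac23\Pr[u>2]\tanh\tfrac12>2\epsilon_0,\qquad\text{where }\epsilon_0=0.003.$$
We call a scheme *accurate* if its regret is at most $\epsilon_0$. Its edge is then at least $\epsilon_0$.

## 3 Related Literature

### 3.1 Inconsistent Answers

**Ordinal ranking.** Lin and Li (2012) train one classifier on all the questions together. Their SVM instance, like the method of Chu and Keerthi (2007), obtains rank-monotonicity from a shared score with ordered thresholds. Qiao (2015) imposes noncrossing constraints. Cao et al. (2020) count inconsistencies in neural networks and remove them by weight sharing. Shi et al. (2021) remove them by multiplying conditional probabilities. None of these methods is a separate scheme.

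**Distribution regression.** In statistics, fitting one binary model per threshold estimates a conditional distribution function (Foresi and Peracchi, 1995). The estimate need not be monotone. It can be rearranged afterward (Chernozhukov et al., 2010), or made monotone by local averaging with nonnegative weights (Hall et al., 1999).

These works measure or repair the inconsistency of particular methods. We know of no earlier lower bound on inconsistency that holds for all base learners.

### 3.2 Invariant and Local Algorithms

The link between order invariance and monotone Boolean functions is classical in signal processing (Wendt et al., 1986) and measurement theory (Marichal, 2002). Lemma 3 restates it for learning. The curse of dimensionality for local kernel methods is also well known (Bengio et al., 2005). Our bounds assume neither locality nor linearity in the labels. Monotonicity here always refers to the dependence on the *training labels*, and not to monotonicity in the features or in the sample size.

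The proofs use several existing ideas. The triangle inequality in Lemma 2 is in the spirit of the subadditivity of rotation sensitivity (Kindler and O'Donnell, 2012). Theorem 4 is a one-sided analogue of the one-inclusion method (Haussler et al., 1994). Its obstructions are related to the graphs of Ruzsa and Szemerédi (1978), which Fischer et al. (2002) used for lower bounds in monotonicity testing.

## 4 Inconsistency of Separate Training

Both lower bounds rotate the target toward the test input. Such a rotation changes the test score much faster than it changes a typical training score. An accurate ranker must follow the change. Each binary learner, however, can hardly distinguish a small rotation from a move to the next threshold.

Let $\hat{\mathbf x}=\mathbf x/\|\mathbf x\|$, and let $\mathbf v$ be a uniform unit vector orthogonal to $\mathbf x$. For real $\beta$, put
$$\mathbf w(\beta)=\mathbf v\cos\beta+\hat{\mathbf x}\sin\beta.$$
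We can generate the target as $\mathbf w=\mathbf w(\alpha)$, where $\alpha$ is independent of the other variables. Its density $p$ is proportional to $\cos^{D-2}\alpha$ on $[-\pi/2,\pi/2]$ and is zero elsewhere. Define
$$m_n(\beta)=\langle\mathbf w(\beta),\mathbf x_n\rangle,\qquad R_n^2=\langle\mathbf v,\mathbf x_n\rangle^2+\langle\hat{\mathbf x},\mathbf x_n\rangle^2.$$
Then $|m_n'|,|m_n''|\le R_n$. Given $\mathbf x$ and $\mathbf v$, the $R_n^2$ are independent $\chi^2_2$ variables, so
$$\Pr[R_n^2>s]=e^{-s/2},\qquad\mathbb E\,e^{(1+R_n^2)/4}=2e^{1/4}<\tfrac83.\tag{2}$$

Keep $\mathbf x$, $\mathbf v$, the seed, the training inputs and the training noises $Z_n$ fixed. Let $G_k(\beta)$ be the answer of $A_k$ on the labels $[\![m_n(\beta)+Z_n>\theta_k]\!]$, and let $r(\beta)=1+\sum_kG_k(\beta)$. The actual answers are $G_k(\alpha)$, and the actual prediction is $r(\alpha)$.

Conditionally on these fixed variables, $y=\operatorname{rk}(\|\mathbf x\|\sin\alpha+Z)$ has median $\operatorname{rk}(0)$. So any real function $\tilde r$ of them has $\mathbb E|\tilde r-y|\ge KE_0$, and therefore
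$$K\big(E_0-E(r_g)\big)\le\mathbb E|r(\alpha)-\tilde r|.\tag{3}$$

### 4.1 Lower Bound on the Inconsistency

**Theorem 1 (Inconsistency bound).** *Every separate scheme satisfies*
$$E_0-E(r_g)\ \le\ 252\,\big(2I(g)+1\big)\sqrt{\frac{N/K+\ln(NK)}{D}}\ +\ 28\sqrt{\frac{D}{KN}}.$$

For the proof, put
$$M=\frac NK+\ln(NK),\qquad\eta=\frac{\Delta}{12\sqrt M},\qquad\delta=\eta\sqrt D,\qquad\tau=3e^{-3M}.$$
For $1\le k\le K-2$, define
$$P_k(\beta,t)=\Pr[G_k(\beta)\ne G_{k+1}(\beta+t)],\qquad Q_k(t)=\int P_k(\beta,t)\,p(\beta)\,d\beta.$$
A binary sequence with $j$ ascents has at most $2j+1$ changes. Hence
$$\sum_kQ_k(0)\le2I(g)+1.\tag{4}$$
The next two lemmas show that $Q_k(t)$ is at most a constant multiple of $Q_k(0)$, up to a small additive term.

**Lemma 1.** *For $0\le t\le\eta$, we have $Q_k(t)\le2\sqrt{Q_k(0)\,Q_k(2t)}+\tau$.*

*Proof.* Fix $\beta$. Call the inputs *good* if
$$\max_nR_n^2\le8M\qquad\text{and}\qquad\sum_n(1+R_n^2)\le4N+12M.$$
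By (2), a union bound and Markov's inequality, each condition fails with probability at most $e^{-3M}$.

Condition on $\mathbf x,\mathbf v,\omega$ and on good inputs. For $0\le s\le2\eta$, let
$$a_n=\theta_k-m_n(\beta),\qquad h_n(s)=\Delta+m_n(\beta)-m_n(\beta+s).$$
Since $2\eta\sqrt{8M}<\Delta/2$, we have $h_n(s)\in[\Delta/2,3\Delta/2]$. The labels of example $n$ that enter $G_k(\beta)$ and $G_{k+1}(\beta+s)$ are $[\![Z_n>a_n]\!]$ and $[\![Z_n>a_n+h_n(s)]\!]$. This pair equals $(0,0)$, $(1,0)$ or $(1,1)$, with respective probabilities
$$\sigma(a_n),\qquad\sigma(a_n)\big(1-\sigma(a_n+h_n)\big)\big(e^{h_n}-1\big),\qquad1-\sigma(a_n+h_n).$$

A *configuration* lists these pairs for all $n$. Whether the two answers differ is a function of the configuration, and this function does not depend on $s$. For a given configuration, let $J$ be the set of examples with pair $(1,0)$, and let $\ell(s)$ be the logarithm of its probability.

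The first two derivatives of $h\mapsto\ln(1-\sigma(a+h))$ are bounded in absolute value by $1$ and $1/4$. Those of $h\mapsto\ln(e^h-1)$ are bounded by $1+1/h$ and $1/h^2$, and both of these are at most $4/\Delta^2$ in our range. Since $|h_n'|,|h_n''|\le R_n$, the chain rule gives
$$|\ell''(s)|\le\sum_n(1+R_n^2)+\frac6{\Delta^2}\sum_{n\in J}(1+R_n^2).$$

Call the configuration *light* if $\sum_{n\in J}(1+R_n^2)\le20M$. Using $N/M\le K$ and $K\ge3$, a light configuration satisfies
$$|\ell(0)-2\ell(t)+\ell(2t)|\le\eta^2\left(4N+12M+\frac{120M}{\Delta^2}\right)\le\frac{11+120}{144}<1.$$
Thus $e^{\ell(t)}\le2\sqrt{e^{\ell(0)}e^{\ell(2t)}}$. Sum this over the light configurations on which the answers differ. Then average over the conditioning and over $\beta\sim p$. By the Cauchy–Schwarz inequality, these configurations contribute at most $2\sqrt{Q_k(0)Q_k(2t)}$ to $Q_k(t)$.

It remains to bound the other configurations. Given good inputs, the examples fall into $J$ independently, each with probability at most $h_n/4\le3\Delta/8$. By (2) and Markov's inequality, the probability that the inputs are good and the configuration is not light is at most
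$$e^{-5M}\,\mathbb E\prod_n\left(1+\tfrac{3\Delta}8e^{(1+R_n^2)/4}\right)\le e^{-5M}(1+\Delta)^N\le e^{-3M}.$$
The three exceptional events together contribute at most $\tau$. □

**Lemma 2.** *For $0\le t\le\eta$, we have $Q_k(t)\le13\,Q_k(0)+\delta^2/3+2\tau$.*

*Proof.* The function $\sqrt p$ is Lipschitz on $\mathbb R$, and
$$\int\big((\sqrt p)'\big)^2=\frac{(D-2)^2}4\,\mathbb E\tan^2\alpha=\frac{(D-2)^2}{4(D-3)}\le\frac D4.$$
Also, $p(\beta-t)\le2p(\beta)+2\big(\sqrt{p(\beta-t)}-\sqrt{p(\beta)}\big)^2$. Thus every measurable $f:\mathbb R\to[0,1]$ satisfies
$$\mathbb Ef(\alpha+t)\le2\,\mathbb Ef(\alpha)+Dt^2/2.\tag{5}$$

Consider the four answers $G_k(\beta)$, $G_{k+1}(\beta+t)$, $G_k(\beta+t)$, $G_{k+1}(\beta+2t)$. If the first differs from the last, then two consecutive ones differ. So
$$P_k(\beta,2t)\le P_k(\beta,t)+P_k(\beta+t,0)+P_k(\beta+t,t).$$
Averaging with (5) gives $Q_k(2t)\le3Q_k(t)+2Q_k(0)+\delta^2$. By Lemma 1 and the inequality $2\sqrt{ab}\le6a+b/6$,
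$$Q_k(t)\le6Q_k(0)+\tfrac16\big(3Q_k(t)+2Q_k(0)+\delta^2\big)+\tau.$$
Rearranging proves the lemma. □

*Proof of Theorem 1.* We have
$$\delta=\frac1{6K}\sqrt{\frac DM}\le\frac16\sqrt{\frac D{KN}}.$$
The claim is trivial if $\delta>1$, so assume $\delta\le1$. Since $M\le NK$ and $D\ge4$, we have $\tau\le3(NK)^{-3}\le27\delta^2$.

Pair $G_k(\alpha)$ with $G_{k+1}(\alpha+t)$ for $k\le K-2$. The two unpaired answers differ by at most one. By Lemma 2 and (4), for $0\le t\le\eta$,
$$\mathbb E|r(\alpha+t)-r(\alpha)|\le1+\sum_kQ_k(t)\le W,\qquad W:=14\big(2I(g)+1\big)+55K\delta^2.$$
Define the absolutely continuous function $\bar r(\beta)=\frac1\eta\int_0^\eta r(\beta+t)\,dt$. Then
$$\mathbb E|\bar r(\alpha)-r(\alpha)|\le W,\qquad\mathbb E|\bar r'(\alpha)|\le W/\eta.$$

For $\beta,s\ge0$ with $\beta+s\le\pi/2$, we have $\cos(\beta+s)\le\cos\beta\cos s\le e^{-s^2/2}\cos\beta$. Hence, for $\beta\ge0$,
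$$\Pr[\alpha>\beta]\le p(\beta)\int_0^\infty e^{-(D-2)s^2/2}\,ds\le\frac{2p(\beta)}{\sqrt D}.$$
The left tail is symmetric. Integrating $\bar r'$ from $0$ to $\alpha$ and applying Fubini's theorem,
$$\mathbb E|\bar r(\alpha)-\bar r(0)|\le\frac2{\sqrt D}\,\mathbb E|\bar r'(\alpha)|\le\frac{2W}\delta.$$
Finally, apply (3) with $\tilde r=\bar r(0)$:
$$E_0-E(r_g)\le\frac{3W}{K\delta}=\frac{42\,(2I(g)+1)}{K\delta}+165\,\delta.$$
Substituting the value of $\delta$ and its upper bound completes the proof. □

### 4.2 A Matching Upper Bound

A linear estimator attains the order of the lower bound. Let $\kappa(\theta)=\mathbb E\,\sigma'(u-\theta)$, where $u$ is standard normal.

**Algorithm 1 (Separate averaging).**

1. *Training:* for each $k$, compute $\displaystyle\hat{\mathbf w}_k=\frac1{N\kappa(\theta_k)}\sum_nY_n^{(k)}\mathbf x_n$.
2. *Prediction:* answer $g(\mathbf x,k)=[\![\langle\hat{\mathbf w}_k,\mathbf x\rangle>\theta_k]\!]$.

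**Theorem 2 (Upper bound).** *For an absolute constant $C$, Algorithm 1 has regret at most $C\sqrt{D/N}$. If $N\ge K$, it also satisfies*
$$I(g)\le C\min\left\{\frac{KD}N,\ \sqrt{\frac{KD}N}\right\}.$$
*The joint variant that uses $\hat{\mathbf w}_1$ for every question has the same regret bound and $I(g)=0$.*

*Proof.* See Appendix A. □

**Corollary 1 (Optimal inconsistency).** *There are absolute constants $c,C>0$ with the following properties.*

1. *If $\max\{CD,\,K\ln(NK)\}\le N\le cKD$, the least inconsistency of an accurate separate scheme is $\Theta(\sqrt{KD/N})$.*
2. *If $C\le K\le e^{cD}$, the least $N$ for which an accurate separate scheme has $I(g)\le1$ is $\Theta(KD)$.*

*Proof.* Theorem 2 gives both upper bounds.

In part 1, the last term in Theorem 1 is at most $\epsilon_0/2$ when $C$ is large, and $M\le2N/K$. So $2I(g)+1=\Omega(\sqrt{KD/N})$. For small $c$, the same order holds for $I(g)$.

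In part 2, suppose $N\le aKD$ for a constant $a<1$. By adding examples that the scheme ignores, we may take $N=\lceil aKD\rceil$. Theorem 1 then gives
$$\epsilon_0\le756\sqrt{a+\frac{1+\ln(K^2D)}D}+\frac{28}{K\sqrt a}.$$
Choose $a$ small, and then $c$ small and $C$ large. Since $D\ge(\ln K)/c$, the inequality fails. □

### 4.3 Exact Rank-monotonicity

The guarantees of Lin and Li (2012) for non-convex costs require that there be no inconsistency at all. Under this requirement, the sample size has a sharp exponential threshold.

**Theorem 3 (Threshold for exact rank-monotonicity).** *Fix $K\ge3$, and let $D\to\infty$ with $N=N(D)$.*

1. *If $\limsup(\ln N)/D<1/2$, the regret of every separate scheme with $I(g)=0$ is bounded away from zero for large $D$.*
2. *If $\ln N=o(D)$, every such scheme has edge at most $1/K+o(1)$.*
3. *If $\liminf(\ln N)/D>1/2$, some such scheme has regret tending to zero.*

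*Proof.* Suppose $I(g)=0$. Given the inputs and the seed, every vector of training ranks has positive probability. So, almost surely, the answers are consistent for all such vectors. If $b\le b'$ in $\{0,1\}^N$, the ranks $k+b_n+b_n'$ produce $Y^{(k)}=b'$ and $Y^{(k+1)}=b$. Suppressing the other arguments, we get
$$A_{k+1}(b)\le A_k(b')\qquad\text{whenever }b\le b'.\tag{6}$$

Reparametrize $m_n$, $G_k$ and $r$ by the test score $u=\|\mathbf x\|\sin\beta$. Then $|dm_n/du|\le R_n/\sqrt{\|\mathbf x\|^2-u^2}$. Consider the event
$$\max_nR_n^2\le2\ln(ND),\qquad\big|\|\mathbf x\|^2/D-1\big|\le D^{-1/3}.$$
It is independent of $\alpha$, and its probability tends to one.

Fix $B>0$ and $\rho>\limsup\sqrt{2(\ln N)/D}$. On this event and for large $D$, every $m_n$ is $\rho$-Lipschitz on $[-B,B]$. If $|u-u'|\le\Delta/\rho$, the labels for question $k+1$ at $u$ are therefore at most those for question $k$ at $u'$. By (6),
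$$G_{k+1}(u)\le G_k(u')\qquad\text{for }u,u'\in[-B,B]\text{ with }|u-u'|\le\Delta/\rho.\tag{7}$$

For part 1, take $B=2$ and $\rho<1$. Choose $h\in(0,1/2)$ with $\Delta+4h\le\Delta/\rho$. For each $s\in[h,2h]$, (7) gives $G_2(\theta_2+s)=0$ or $G_1(\theta_1-s)=1$. Either answer disagrees with the optimal one, and it has weight at least $\tanh(h/2)$ in (1). On our event, the conditional density of $u$ converges uniformly on $[-2,2]$ to the standard normal density. Hence the regret is at least a positive constant that depends only on $K$ and $\rho$.

For part 2, fix any $B$ and take $\rho\le\Delta/B$. Summing (7) over $k$ gives $|r(u)-r(0)|\le1$ for $|u|\le B$. Apply (3) with $\tilde r=r(0)$, let $D\to\infty$, and then let $B\to\infty$.

For part 3, let $J=\{n:\|\mathbf x\|\le\langle\hat{\mathbf x},\mathbf x_n\rangle\le\|\mathbf x\|+1\}$, replaced by $\{1\}$ if it is empty. Answer each question by the lower median of its labels on $J$. This scheme is separate and rank-monotonic, and it predicts the lower median of the ranks on $J$.

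An example satisfies the condition defining $J$ with probability at least $(2\pi)^{-1/2}e^{-(\|\mathbf x\|+1)^2/2}$. Since $\|\mathbf x\|^2/D\to1$, we get $|J|\to\infty$ in probability. Condition on $\mathbf x$, $\mathbf w$ and the numbers $\langle\hat{\mathbf x},\mathbf x_n\rangle$. For the selected examples,
$$\big|\langle\mathbf w,\mathbf x_n\rangle+Z_n-(u+\xi_n)\big|\le|u|/\|\mathbf x\|,\qquad\xi_n=\langle\mathbf v,\mathbf x_n\rangle\cos\alpha+Z_n.$$
The $\xi_n$ are i.i.d. and symmetric, with density bounded below on $[-1,1]$ by an absolute constant. So the median of the noisy scores differs from $u$ by $o(1)$ in probability. Because $u$ is standard normal, the prediction equals $\operatorname{rk}(u)$ with probability tending to one. □

## 5 Applications to Invariant Algorithms

So far we have assumed that the algorithm is a separate scheme. We now show that a natural symmetry forces this form.

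### 5.1 Invariance under Merging Ranks

Fix the inputs, the test input and the seed, and write $L(\mathbf y)$ for the rank predicted from the training ranks $\mathbf y$. The algorithm is *invariant* if, for all these fixed arguments,
$$L(\psi(y_1),\dots,\psi(y_N))=\psi(L(\mathbf y))$$
for every nondecreasing map $\psi$ from $\{1,\dots,K\}$ to itself. In particular, merging two adjacent ranks before training has the same effect as merging them after prediction.

**Lemma 3.** *An algorithm is invariant if and only if $L(\mathbf y)=1+\sum_kA(Y^{(k)})$ for a nondecreasing function $A:\{0,1\}^N\to\{0,1\}$ with $A(\mathbf 0)=0$ and $A(\mathbf 1)=1$.*

*Proof.* Suppose $L$ is invariant, and set $A(b)=L(\mathbf 1+b)-1$. The map $\psi(j)=1+[\![j>k]\!]$ gives $A(Y^{(k)})=[\![L(\mathbf y)>k]\!]$. This proves the formula and shows that $A$ is binary. For $b\le b'$, the choice $\mathbf y=\mathbf 1+b+b'$ gives $A(b)\le A(b')$. Constant maps $\psi$ give the two boundary values.

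Conversely, the formula and the conditions on $A$ give $A(Y^{(k)})=[\![L(\mathbf y)>k]\!]$ for $0\le k\le K$. For each $j$, there is such a $k$ with $\psi(i)>j\iff i>k$. Hence $L(\psi(\mathbf y))>j$ if and only if $\psi(L(\mathbf y))>j$. □

An invariant algorithm is thus a separate scheme with $I(g)=0$. The median rule in the proof of Theorem 3 is itself invariant, so we obtain the following result.

**Corollary 2 (Price of invariance).** *All three parts of Theorem 3 hold for invariant algorithms.*

### 5.2 General Models

Let $\mathcal H$ be any set of binary classifiers on a domain $\mathcal X$. We assume that its set of label patterns on a tuple of points is a measurable function of the tuple. Consider noiseless data from a target ranker $r$ with $[\![r(\cdot)>k]\!]\in\mathcal H$ for all $1\le k<K$. Let $e_N(\mathcal H)$ be the minimax normalized cost of invariant algorithms over all such targets and all input distributions.

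**Definition 2.** *An* exchange graph *on points $\mathbf x_1,\dots,\mathbf x_n$ is a finite directed graph whose vertices are labeled by members of $\mathcal H$, with repetitions allowed. For each edge $h\to h'$, exactly one index $i$ has $h(\mathbf x_i)>h'(\mathbf x_i)$, and this index is the color of the edge. The edges of each color form a matching. Let $\nu_n(\mathcal H)$ be the supremum of*
$$\frac{\text{number of edges}}{n\cdot\text{number of vertices}}$$
*over all exchange graphs on $n$ points.*

When all edges run from one side of a bipartition to the other, each color class is an induced matching. The graph is then a Ruzsa–Szemerédi graph.

**Theorem 4 (Characterization of invariant learning).** *For every $\mathcal H$,*
$$\frac13\sup_{n\ge2N}\nu_n(\mathcal H)\ \le\ e_N(\mathcal H)\ \le\ \nu_{N+1}(\mathcal H)+\frac2{N+1}.$$

*Proof.* For the lower bound, take an exchange graph on $n\ge2N$ points. Draw the inputs by choosing uniform indices. Draw a uniform vertex $h$, and use the target $1+(K-1)h$.

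Whatever the test index $i$ is, it is absent from the training set with probability at least $1/2$. In that case, along each edge $h\to h'$ of color $i$, no training label decreases, but the test label does. By Lemma 3, the algorithm errs at one endpoint of every such edge. These edges are disjoint, and each error costs $(K-1)/K\ge2/3$. Averaging over $i$ gives the bound.

For the upper bound, put $n=N+1$ and fix $n$ points. Identify classifiers that agree on them. Consider the linear program that minimizes $T$ over $z\ge0$, subject to
$$z(h,i)+z(h',i)\ge1\ \text{ for each possible edge }h\to h'\text{ of color }i,\qquad\sum_iz(h,i)\le T\ \text{ for each }h.$$
Its dual maximizes the total of nonnegative edge weights $\lambda$. The constraint is that, for some probability vector $\pi$, the weight of each color at each $h$ is at most $\pi(h)$.

Take a rational dual optimum with common denominator $B$, and make $B\pi(h)$ copies of each $h$. Replace each edge $e$ by $B\lambda_e$ edges between copies, using disjoint endpoints within each color. The result is an exchange graph with $B$ vertices and $BT$ edges. Thus the optimum satisfies $T\le n\nu_n(\mathcal H)$.

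The algorithm inserts the test input at a uniformly random position $i$ among the training inputs. It takes an optimal $z\le1$ that depends only on the resulting sequence. On binary labels $b$, it computes
$$f_i(b)=\max\big\{1-z(h,i):\ h(\mathbf x_i)=1,\ \ h(\mathbf x_j)\le b_j\text{ for all }j\ne i\big\},$$
where the empty maximum is zero. It answers $[\![\omega<f_i(b)]\!]$, with $\omega$ uniform on $[0,1]$. The same $i$ and $\omega$ serve all questions. This rule is nondecreasing in $b$.

If the target is $h$, the rule errs with probability at most $z(h,i)$. This follows from the definition of $f_i$ when $h(\mathbf x_i)=1$, and from the edge constraints when $h(\mathbf x_i)=0$. The sequence is independent of $i$, so the average error is at most $\nu_n(\mathcal H)$.

Finally, override the rule so that $A(\mathbf 0)=0$ and $A(\mathbf 1)=1$. This preserves monotonicity and adds errors for at most two positions $i$. The resulting ranker is invariant by Lemma 3. Its absolute cost is the sum of its $K-1$ binary errors. □

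### 5.3 Learning Rates

Without invariance, the one-inclusion algorithm applied to each question has normalized cost $O(\mathrm{VC}(\mathcal H)/N)$ (Haussler et al., 1994). With invariance, the dimension can move into the exponent. We say that $\mathcal H$ has *dual exponent* $d$ if any $s$ of its members cut $\mathcal X$ into $O(s^d)$ cells.

**Theorem 5 (Rates of invariant learning).** *The following statements hold, with constants that may depend on $\mathcal H$.*

1. *If $\mathcal H$ has dual exponent $d>1$, then $e_N(\mathcal H)=O(N^{-1/d})$. For an arbitrary $\mathcal H$, $e_N(\mathcal H)\to0$ if and only if $\mathcal H$ has finite VC dimension.*
2. *For every integer $d\ge2$, some $\mathcal H$ of dual exponent $d$ has $e_N(\mathcal H)=\Theta(N^{-1/d})$.*
3. *For halfspaces in $\mathbb R^D$ with $D\ge3$, $e_N(\mathcal H)$ is $\Omega(N^{-2/D})$ and $O(N^{-1/D})$.*

*Proof.* See Appendix B. □

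## 6 Conclusion

We determined how much inconsistency separate training must produce in a proportional-odds problem, and how many examples are needed to reduce or remove it. The bounds hold for every base learner. They show that efficient rank-monotonic learning requires an exchange of information between the questions, either during training, as in Lin and Li (2012), or afterward. They also show that exact invariance under merging ranks preserves learnability but can make the sample size exponential in the dimension.

Theorem 1 concerns the expected number of inconsistencies. It does not say that they are spread over many test inputs, and its constants are not optimized. Two questions remain open here. One is the exact exponent for halfspaces in Theorem 5. The other is whether $(1/\epsilon)^{O(\mathrm{VC}(\mathcal H))}$ examples always suffice for invariant learning.

## A Proof of Theorem 2

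We first prove a Gaussian estimate. For vectors $\mathbf a,\mathbf e$ with $\|\mathbf a\|\ge1/2$, and for $|\theta|\le1$ and $0\le h\le1$,
$$\Pr\big[\langle\mathbf a,\mathbf x\rangle\le\theta,\ \langle\mathbf a+\mathbf e,\mathbf x\rangle>\theta+h\big]\le\min\left\{5\|\mathbf e\|,\ \frac{16\|\mathbf e\|^2}h\right\},\tag{8}$$
where the second term is omitted when $h=0$.

The estimate is trivial if $\|\mathbf e\|>1/4$. Otherwise, put $U=\langle\mathbf a,\mathbf x\rangle$ and write $\langle\mathbf e,\mathbf x\rangle=\lambda U+V$, with $V$ independent of $U$. Then $|\lambda|\le2\|\mathbf e\|\le1/2$, and $H=\lambda\theta+V$ satisfies $\mathbb EH^2\le5\|\mathbf e\|^2$. The event in (8) implies $0\le\theta-U<2(H-h)$. The density of $U$ is below one, so the probability is at most $2\,\mathbb E(H-h)_+$. Now (8) follows from $(H-h)_+\le\min\{|H|,H^2/(4h)\}$.

Fix $\mathbf w$, and let $C$ denote absolute constants. Gaussian integration by parts gives $\mathbb E[Y_n^{(k)}\mathbf x_n]=\kappa(\theta_k)\mathbf w$, so each $\hat{\mathbf w}_k$ is unbiased. The function $1/\kappa$ is bounded and Lipschitz on $[-1,1]$. Therefore
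$$\mathbb E\|\hat{\mathbf w}_k-\mathbf w\|^2\le\frac{CD}N,\qquad\Pr\left[\|\hat{\mathbf w}_k\|<\tfrac12\right]\le\Pr\left[\langle\hat{\mathbf w}_k,\mathbf w\rangle<\tfrac12\right]\le\frac CN,$$
where the last step is Chebyshev's inequality.

Apply (8) with $\mathbf a=\mathbf w$, $\mathbf e=\hat{\mathbf w}_k-\mathbf w$, $\theta=\theta_k$ and $h=0$, and again with all signs reversed. Each answer differs from $[\![u>\theta_k]\!]$ with probability at most $C\sqrt{D/N}$. Summing over $k$ gives $\mathbb E|r_g(\mathbf x)-r_*(\mathbf x)|\le CK\sqrt{D/N}$, which proves the regret bound. The same argument applies to the joint variant, whose answers are consistent because the thresholds increase.

Next, the difference $\mathbf e_k=\hat{\mathbf w}_{k+1}-\hat{\mathbf w}_k$ is the average of $N$ independent vectors $c_n\mathbf x_n$ with mean zero. We have $|c_n|\le C\Delta$ unless $y_n=k+1$. That event has probability at most $\Delta/4$ given $\mathbf x_n$, and on it $|c_n|\le C$. Hence $\mathbb E\|\mathbf e_k\|^2\le C\Delta D/N$.

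Apply (8) with $\mathbf a=\hat{\mathbf w}_k$, $\mathbf e=\mathbf e_k$, $\theta=\theta_k$ and $h=\Delta$, and sum over $k$:
$$I(g)\le\frac{CK}N+CK\min\left\{\sqrt{\frac{\Delta D}N},\ \frac DN\right\}.$$
Since $\Delta=2/K$ and $K\le N$, this is the stated bound. □

## B Proof of Theorem 5

**Part 1.** We use the theorem on matchings with low crossing number (Chazelle and Welzl, 1989; Haussler, 1995; see Matoušek, 1999, Chapter 5). It states that if a set system has dual exponent $d>1$, then any $n$ points can be paired, leaving at most one unpaired, so that each set separates $O(n^{1-1/d})$ pairs.

Take an exchange graph and such a pairing of its indices. Suppose $h\to h'$ has color $i$, and $i$ is paired with $j$. Then $h(\mathbf x_i)>h'(\mathbf x_i)$ but $h(\mathbf x_j)\le h'(\mathbf x_j)$. So one endpoint of the edge separates the pair, and we charge the edge to it.

A vertex meets at most one edge of each color, so it receives $O(n^{1-1/d})$ charges. The unpaired color adds at most one edge per vertex. Thus $\nu_n=O(n^{-1/d})$, and Theorem 4 gives the rate.

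Every class of finite VC dimension has a finite dual exponent (Assouad, 1983). A class of infinite VC dimension is not learnable by any algorithm, already for the targets $1+(K-1)h$.

**Part 2.** Let $m=d-1$, and let $q$ be a power of two. As in Kollár et al. (1996), we use the field norm $\operatorname{Nm}:\mathbb F_{q^m}\to\mathbb F_q$. In coordinates, it is a polynomial of degree $m$ on $\mathbb F_q^m$ that vanishes only at zero.

Let $\mathcal X$ be the disjoint union of the sets $\mathcal X_q=\mathbb F_q^m\times\mathbb F_q$. For each polynomial $P$ over $\mathbb F_q$ in $m$ variables of degree at most $m$, let $h_P$ be the indicator of $\{(\mathbf z,t)\in\mathcal X_q:t=P(\mathbf z)\}$. Let $\mathcal H$ consist of all the $h_P$ and their complements.

Any $s$ polynomials of degree at most $m$ in $d$ variables have at most $\binom{sm+d}d$ zero-patterns (Rónyai et al., 2001). Adding over the sets $\mathcal X_q$ involved shows that $\mathcal H$ has dual exponent $d$.

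On the $n=q^d$ points of $\mathcal X_q$, take vertices $h_P$ and $1-h_P$ for all $P$. For each $P$ and each $\mathbf z_0$, add the edge
$$h_P\to1-h_{P'},\qquad P'(\mathbf z)=P(\mathbf z)+\operatorname{Nm}(\mathbf z-\mathbf z_0).$$
The graphs of $P$ and $P'$ meet only at $(\mathbf z_0,P(\mathbf z_0))$, which is the color of the edge. Each vertex meets exactly one edge for each $\mathbf z_0$, so the color classes are matchings. Hence $\nu_n\ge q^m/(2n)=1/(2q)$. Take the least $q$ with $q^d\ge2N$ and apply Theorem 4. Part 1 gives the matching upper bound.

**Part 3.** Halfspaces in $\mathbb R^D$ have dual exponent $D$, which gives the upper bound. For the lower bound, let $m=D-2$, let $q$ be a positive integer, and use the $n=q^m(6mq^2+1)$ points
$$(\mathbf z,\|\mathbf z\|^2,t)\in\mathbb R^D,\qquad\mathbf z\in\{1,\dots,q\}^m,\quad t\in\mathbb Z,\quad|t|\le3mq^2.$$
The vertices are the halfspaces $[\![t\le P(\mathbf z)]\!]$ for the following polynomials with integer coefficients.

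- On the left, $P(\mathbf z)=\langle\mathbf b,\mathbf z\rangle+c$, with $|b_j|\le2q$ and $|c|\le mq^2$.
- On the right, $P(\mathbf z)=\|\mathbf z\|^2+\langle\mathbf b,\mathbf z\rangle+c$, with $|b_j|\le4q$ and $|c|\le2mq^2$.

For each left $P$ and each $\mathbf z_0\in\{1,\dots,q\}^m$, add an edge to the right vertex $P'(\mathbf z)=P(\mathbf z)+\|\mathbf z-\mathbf z_0\|^2-1$. We have $P'\ge P$ at every grid point except $\mathbf z_0$, where $P'=P-1$. So exactly one label decreases, namely that of $(\mathbf z_0,\|\mathbf z_0\|^2,P(\mathbf z_0))$.

Either endpoint, together with $\mathbf z_0$, determines the edge. Thus the color classes are matchings. The right side has at most $2^{m+1}$ times as many vertices as the left, so
$$\nu_n\ge\frac1{(1+2^{m+1})(6mq^2+1)}=\Omega(n^{-2/D}).$$
Take the least $q$ with $n\ge2N$ and apply Theorem 4. □
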